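# EXACT UNLEARNING FOR REINFORCEMENT LEARNING WHEN THE OLD POLICIES ARE PUBLIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact unlearning makes the policies published after a request look like those of a fresh run. It promises nothing against an observer who also kept the earlier policies. We determine the cost of protecting users from this observer in episodic linear MDPs. We require exact unlearning, retraining probability at most $\rho$ per request, and $(\varepsilon,\delta)$-differential privacy of all versions published over $m$ requests. For i.i.d. users, we give a polynomial-time learner–unlearner pair with expected regret

$$\widetilde{\mathcal O}\Big(dH^{3/2}\sqrt K+d^8H^7\Big(\frac1{\rho\varepsilon}+\frac{m^{1/3}}{\varepsilon^{2/3}}\Big)\Big),$$

where $d$ is the dimension, $H$ the horizon and $K$ the number of episodes. For $\rho\varepsilon\ge1/K$ and $m\le\varepsilon^2K^2$, we prove that the dependence on $K,\rho,\varepsilon,m$ is optimal up to logarithms, already with two states, two actions and a polylogarithmic horizon.

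## 1 INTRODUCTION

A system that honors a deletion request produces a second version of its model. Exact unlearning requires this version to have the law of a run on the edited data (Ullah et al., 2021). The first version has usually been seen by then, and the difference between the two may expose the record that was removed.

Efficient exact unlearning has recently been achieved in reinforcement learning, by Nguyen-Tang & Arora (2026) for tabular MDPs and by Anonymous (2027) for linear MDPs. Both perturb sufficient statistics and couple the old noisy values with their new laws. When a coupling test fails, the noisy value is reflected. In the linear construction, a reflection at the leaf of episode $k$ gives

$$\text{old noisy value}+\text{new noisy value}=X_k+X_k',$$

where $X_k$ and $X_k'$ are the weighted feature outer products of the departing user and of the replacement. The noise cancels. Anyone who sees both noisy values and knows the replacement recovers $X_k$ exactly.

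We therefore ask: *can unlearning be exact and rarely retrain while its whole history of versions remains private, and at what regret?* We answer with matching bounds.

- **Private exact unlearning.** Any learner based on adaptive sums admits an exact unlearner that rarely retrains and whose history protects both departing and remaining users (Theorem 1).
- **Regret guarantees.** In linear MDPs this adds a term of order $1/(\rho\varepsilon)+m^{1/3}/\varepsilon^{2/3}$ and preserves the minimax leading term (Theorem 2).
- **Lower bounds.** Both additional terms are necessary (Theorem 3). Thus the prices $1/\rho$ of cheap unlearning and $1/\varepsilon$ of privacy multiply. Moreover, no amount of retraining sustains $\sqrt K$ regret beyond roughly $\varepsilon^2K^{3/2}$ requests.

**Overview of Techniques.** We round each noisy sum to a coarse grid. The noise has a large part that is redrawn rarely and a small part that moves at every request. Its law never changes, which gives exactness. The small part hides the request by occasionally flipping a rounded answer. A flip changes all later policies and queries, and each new query leaks information about the remaining users. We attach the noise to the query, so that a repeated query meets the same large noise. A branching argument shows that few distinct queries occur between redraws.

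The first lower bound compares a real request with one that changes nothing. The second uses requests to keep changing the optimal early actions. A low-regret learner must follow, and so examines a new branch of each remaining user's response tree. We use reward gaps at all scales and attack the scale from which the learner draws its information.

## 2 RELATED WORK

**Machine unlearning.** Coupling-based exact unlearning originates with Ullah et al. (2021) and Ullah & Arora (2023). Chen et al. (2021) showed experimentally that comparing versions reveals deleted records. Chourasia & Shah (2023) and Cohen et al. (2026) study the privacy of the records that remain. The closest definition to ours is the private retroactive algorithm of Kaplan et al. (2026), whose answer stream is private and whose current answer has a law determined by the current data. We impose this combination on a reinforcement learner and quantify its regret and retraining cost.

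**Lazy and continual private algorithms.** Private online learners hide their switches by resampling at random (Asi et al., 2023; Agarwal et al., 2023; Asi et al., 2024). Jain et al. (2023) obtain the rate $T^{1/3}/\varepsilon^{2/3}$ for $T$ continual releases, using periodic recomputation and lower bounds in dimension polynomial in $T$. We borrow periodic recomputation, as well as tree noise (Dwork et al., 2010) and randomized rounding (Ginart et al., 2019; Impagliazzo et al., 2022). Our second lower bound builds on fingerprinting (Bun et al., 2014; Dwork et al., 2015).

**Linear MDPs and private reinforcement learning.** We use the model of Jin et al. (2020) and the variance weighting and monotone value estimates of He et al. (2023). Downweighting uncertain samples was used against corruption by He et al. (2022). Zhou (2026) uses it to make the privacy cost additive in linear contextual bandits, and it has the same role here.

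## 3 PROBLEM SETUP

**Notation.** We write $\|x\|_\Lambda^2=x^\top\Lambda x$. The positive part of a number or symmetric matrix is $[\cdot]_+$. The notation $\widetilde{\mathcal O}$ hides logarithms of $d,H,K,m,1/\rho,1/\varepsilon,1/\delta$. Throughout, $m\ge1$, $\rho,\varepsilon,\delta\in(0,1]$, and

$$\Gamma:=1/(\rho\varepsilon)+(m/\varepsilon^2)^{1/3}.$$

### 3.1 Linear MDP

The MDP has finitely many actions, known rewards $r_h\in[0,1]$ and unknown kernels $P_h$. We write $V^\pi_h$, $V_h^\star$ and $Q_h^\star$ for the usual value functions, and $\mathbb V_hf=P_hf^2-(P_hf)^2$.

**Assumption 1.** *There are known features with $\|\phi(s,a)\|_2\le1$ such that, for every $h$ and measurable $f:\mathcal S\to[0,1]$, we have $P_hf=\langle\phi,w_{h,f}\rangle$ with $\|w_{h,f}\|_2\le\sqrt d$.*

This follows from the linear MDP assumption of Anonymous (2027). As in that work, a **user** is a response tree, which fixes an initial state and the next state after every action sequence. In episode $k$ the learner chooses a deterministic Markov policy $\pi^k$ and sees only the branch of user $z_k$ that it selects. The regret is $\sum_k[V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)]$.

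For regret bounds, users are i.i.d. and every policy's branch follows the MDP. All other guarantees hold for arbitrary users.

### 3.2 Exact unlearning and history privacy

The learner's state $\mathsf A(Z)$ on $Z=(z_1,\dots,z_K)$ consists of its policies and internal metadata. A request $(k,z')$ replaces $z_k$ by $z'$, giving $Z'$. The request is *trivial* if $z'=z_k$.

**Definition 1 (Exact unlearning).** *The unlearner $\mathcal U$ is exact if $\mathcal U(\mathsf A(Z),k,z')$ has the law of $\mathsf A(Z')$ for all $Z,k,z'$.*

The unlearner *retrains* if it changes a policy or interacts with a user other than $z'$.

A *scenario* consists of an initial sequence $Z^0$ and at most $m$ requests, fixed in advance. Let $Z^t$ and $\Pi^t$ be the user sequence and policy sequence after $t$ requests. Two scenarios are neighbors if they differ in one initial user or in one replacement user.

**Definition 2 (History privacy).** *The pair $(\mathsf A,\mathcal U)$ is $(\varepsilon,\delta,m)$-history private if the laws $P,P'$ of $(\Pi^0,\Pi^1,\dots)$ under any neighboring scenarios satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$.*

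## 4 QUERY-BASED LEARNER

A *query learner* is a deterministic procedure that accesses the data only by asking for sums

$$q(Z)=\sum_kq_k(z_k),\qquad |q_k|\le1.$$

Here $q_k$ depends on the trajectory of episode $k$ and is zero if that episode has not been played. The queries, their timing and the policies are determined by earlier answers. After padding with zero queries, there are exactly $n$ queries. An answer is *$\alpha$-accurate* if it is within $\alpha$ of $q(Z)$.

We now construct such a learner for linear MDPs. Divide rewards by $H$, so that values lie in $[0,1]$, and set

$$L_K=\lceil\log_2(2+2KH)\rceil,\quad M=dHL_K+1,\quad n=M(3dHL_K+d^2H+L_K),\quad \bar n=nL_K,$$

$$\iota=d\ln(6\sqrt{2+2KH})+\ln(3KH^2),\qquad D=\iota+\bar n,$$

$$\beta=45\sqrt\iota,\qquad\bar\beta=45\sqrt{DH},\qquad\gamma=4dM\alpha+2HD.$$

### 4.1 Regression from queries

Fix a stage $h$, its current matrix $\Lambda$, and a target $f:\mathcal S\to[0,1]$. Each past episode $i$ has a feature $\phi_h^i$ and a weight $\omega_h^i$. Put

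$$g(w)=\sum_i\omega_h^i\phi_h^i\big(f(s_{h+1}^i)-\langle\phi_h^i,w\rangle\big).$$

Starting from $w=0$, repeat two steps $L_K$ times:

1. Query the coordinates of $\frac{\gamma}{2\sqrt d}\Lambda^{-1/2}g(w)$, and undo the scaling to obtain an estimate $\widehat g$.
2. Replace $w$ by the $\Lambda$-norm projection of $w+\Lambda^{-1}(\widehat g-w)$ onto $\{\|w\|_2\le\sqrt d\}$.

Let $\widehat Pf$ be $\langle\phi,w\rangle$ clipped to $[0,1]$.

### 4.2 Rare-switching learner

**Algorithm 1.** Start with $\Lambda_{1,h}=I$ and $Q_{0,h}=1$. Until $K$ episodes have been played, run epochs $j=1,\dots,M$.

1. **Plan.** Set $V_{j,H+1}=Y_{j,H+1}=0$. For $h=H,\dots,1$, put $u_{j,h}=\|\phi\|_{\Lambda_{j,h}^{-1}}$ and define
$$\begin{aligned}
Q_{j,h}&=\min\{Q_{j-1,h},\ r_h+\widehat PV_{j,h+1}+\beta u_{j,h}\},\\
X_{j,h}&=\min\{1,\ \widehat PY_{j,h+1}+3\bar\beta u_{j,h}\},\\
\sigma_{j,h}^2&=1/H+\big[\widehat P(V_{j,h+1}^2)-(\widehat PV_{j,h+1})^2\big]_++DX_{j,h},\\
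\omega_{j,h}&=1/\max\{\sigma_{j,h}^2,\ \gamma u_{j,h}\}.
\end{aligned}$$
The policy $\pi_j$ is greedy for $Q_j$. The functions $V_{j,h}$ and $Y_{j,h}$ are $Q_{j,h}$ and $X_{j,h}$ at the greedy action.
2. **Play** $\pi_j$. In episode $i$, let $u_h^i,\sigma_h^i,\omega_h^i$ be the values of these functions at the visited pair. After $1,2,4,\dots$ episodes, query $\frac\gamma H\sum_{i,h}\omega_h^i(u_h^i)^2$, summed over the epoch. End the epoch if the answer is at least $2\gamma/H$.
3. **Update.** Let $G_{j,h}=\sum_i\omega_h^i\phi_h^i\phi_h^{i\top}$, summed over the epoch. Query the upper triangle of $\gamma\Lambda_{j,h}^{-1/2}G_{j,h}\Lambda_{j,h}^{-1/2}$, and call the symmetric answer $\gamma\widehat A$. Set
$$\Lambda_{j+1,h}=\Lambda_{j,h}^{1/2}\big(I+[\widehat A+I/(4M)]_+\big)\Lambda_{j,h}^{1/2}.$$

If all $M$ epochs end early, keep the last policy and use zero weights.

Whatever the answers, the matrices increase, $u\le1$, $\omega\le H$ and $\gamma\omega u\le1$. Hence every query has summands in $[-1,1]$.

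## 5 EXACT UNLEARNING BY MOVING NOISE

This section applies to any query learner, with $\bar n=nL_K$. Let $B$ be the least power of two that is at least $4/\rho+(m/\varepsilon^2)^{1/3}$, and let $\ell=1+\log_2B$. Put $N=2n\lambda$, where $\lambda$ is the least positive integer for which

$$\zeta:=5NBe^{-\lambda}\le\frac{\rho\delta}{4KH(m+2)}.$$

Define

$$\tau=\frac{16\sqrt{N\ell\lambda}}\varepsilon,\qquad F=\tau\sqrt{2\ell\lambda},$$

$$W=64n(2B+F)+\frac{16n(F+2)}\rho+\frac{8\sqrt{N\lambda(m/B+2)}}\varepsilon.$$

**Addresses.** Let $\operatorname{rd}(x)$ be $W\lfloor x/W\rfloor$ clipped to $[-WK,WK]$. Every answer will have this form. The *address* $v$ of a query is the string of earlier answers, and $q_v$ denotes the query. There are at most $2^{\bar n}$ addresses.

Following DeVore (2007), take a prime $p\in[2N\bar n,4N\bar n]$ and encode addresses as distinct polynomials of degree below $\bar n$ over $\mathbb F_p$. Let $\psi_v\in\mathbb R^{p^2}$ be the indicator of the polynomial's graph, scaled to unit norm. Distinct polynomials agree at fewer than $\bar n$ points, so

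$$0\le\langle\psi_v,\psi_{v'}\rangle\le1/(2N)\qquad(v\ne v').\tag{1}$$

By diagonal dominance, any $N$ of these vectors have Gram matrix at least $I/2$.

**Answers.** The learner draws a uniform *clock* $c\in\{0,\dots,B-1\}$ and an independent *seed*. The seed consists of independent standard Gaussian vectors in $\mathbb R^{p^2}$: one vector $\xi_0$, and one vector $\xi_I$ for each dyadic interval $I\subseteq\{0,\dots,B-1\}$. The answer at address $v$ is

$$\operatorname{rd}\Big(q_v(Z)+\underbrace{W\langle\psi_v,\xi_0\rangle}_{\text{slow noise}}+\underbrace{\tau\textstyle\sum_{I\ni c}\langle\psi_v,\xi_I\rangle}_{\text{fast noise}}\Big).\tag{2}$$

The metadata consists of the seed, the clock, the trajectories, and the $n$ sums and answers.

**Algorithm 2** (request $(k,z')$).

1. Advance $c$ by one modulo $B$. If it becomes zero, draw a new seed, rerun the learner on $Z'$ with this seed and clock, and return.
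2. Play $\pi^k$ with $z'$. Replace trajectory $k$ and its contribution to each stored sum.
3. Recompute (2) at the stored addresses. If any answer changes, rerun the learner on $Z'$ with the current seed and clock.

## 6 MAIN RESULTS

The three theorems are proved in Appendices B, C and D.

**Theorem 1 (Privacy and exact unlearning).** *Answer the queries of any query learner by (2). Then Algorithm 2 is exact, each request causes retraining with probability at most $\rho$, and the pair is $(\varepsilon,\delta,m)$-history private. For every $Z$, with probability at least $1-\zeta$, all answers of a run are $\alpha$-accurate, where*

$$\alpha=W(1+2\sqrt{2\lambda})+F=\widetilde{\mathcal O}(n^{3/2}\Gamma).$$

**Theorem 2 (Regret and unlearning cost).** *Under Assumption 1, Algorithm 1 with these answers and this $\alpha$ satisfies*

$$\mathbb E\,\mathrm{Regret}(K)=\widetilde{\mathcal O}\big(dH^{3/2}\sqrt K+d^8H^7\Gamma\big).$$

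*The expected arithmetic cost of a request is $\widetilde{\mathcal O}\big(\mathrm{poly}(d,H,|\mathcal A|)(1+\rho K)\big)$.*

**Theorem 3 (Lower bounds).** *There is a universal $c_0>0$ such that the following holds for all sufficiently large $K$ and all $\delta\le K^{-2}$. Let $(\mathsf A,\mathcal U)$ be exact and $(\varepsilon,\delta,m)$-history private. Suppose its expected regret is at most $R$ on every MDP with two states, two actions and horizon $H\ge2$.*

1. *If each trivial request changes at most $\rho K$ policies in expectation, then*
$$R\ge c_0\min\{K,\ \sqrt K+1/(\rho\varepsilon)\}.$$
2. *If $H\ge3\log_2^2K$, then, however often the unlearner retrains,*
$$R\ge c_0\min\{K^2,\ m/\varepsilon^2\}^{1/3}/\log^{4/3}K.$$

These MDPs satisfy Assumption 1 with $d=4$. Retraining probability at most $\rho$ implies the hypothesis of part 1, which gives the following consequence.

**Corollary 1.** *For $d=4$, $H=\lceil3\log_2^2K\rceil$ and $\delta=K^{-2}$, regret $\widetilde{\mathcal O}(\sqrt K)$ is attainable if and only if, up to logarithmic factors,*

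$$\rho\varepsilon\gtrsim K^{-1/2}\qquad\text{and}\qquad m\lesssim\varepsilon^2K^{3/2}.$$

**Remark 1.** Maximal couplings change nothing on a trivial request. By part 1 with $\rho\to0$, a history-private unlearner of this kind forces linear regret. Thus the leak in Section 1 cannot be repaired by hiding the noisy statistics or by choosing another maximal coupling.

**Comparison with prior work.** Anonymous (2027) obtain $\widetilde{\mathcal O}(dH^{3/2}\sqrt K+d^2H^3\sqrt{K/\rho}+d^9H^8/\rho)$ without history privacy. For $\varepsilon=1$ and $m\le\rho^{-3}$, Theorem 2 gives $\widetilde{\mathcal O}(dH^{3/2}\sqrt K+d^8H^7/\rho)$ with it. Their bound holds with high probability for arbitrary initial states, whereas ours is in expectation for i.i.d. users.

Nguyen-Tang & Arora (2026) prove a lower bound of order $1/\rho$ for TV-stable learners, and Vietri et al. (2020) prove one of order $1/\varepsilon$ for private learners. Together these give only the sum of the two prices. Theorem 3 gives their product.

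## 7 CONCLUSION AND DISCUSSION

We have characterized the regret of exact unlearning with public versions, up to logarithms and powers of $d$ and $H$, in the range stated in the abstract. Our guarantees assume that requests do not depend on the published policies and that the metadata stays internal. The second lower bound uses replacement by genuine users and a polylogarithmic horizon. We leave open the optimal dependence on $m$ for constant horizon, for replacement by a fixed dummy, and for $m>\varepsilon^2K^2$.

## AI USE STATEMENT

This manuscript and its proofs were written by an AI system and have not been independently refereed.

## A AUXILIARY RESULTS

### A.1 Adaptive Gaussian measurements

The first lemma is a form of the standard analysis of the Gaussian mechanism.

**Lemma 1.** *Let $\xi$ be a standard Gaussian vector. An observer makes a bounded number of observations, equal to $\langle a_t,\xi\rangle+b_t$ under $P$ and to $\langle a_t,\xi\rangle+b_t'$ under $P'$. The triple $(a_t,b_t,b_t')$ is determined by earlier observations. Suppose that for every observation sequence there is a vector $s$ with $\|s\|_2\le\mu$ and $\langle a_t,s\rangle=b_t-b_t'$ for all $t$. Then every event satisfies*

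$$P(E)\le e^{\mu^2/2+\mu\sqrt{2\lambda}}P'(E)+e^{-\lambda}.$$

*Proof.* Subtract $b_t'$ from each observation and apply Gram–Schmidt to the $a_t$. If $a_t$ lies in the span of its predecessors, the existence of $s$ makes its observation the same function of the past under both laws. We discard it.

Each remaining observation becomes $\langle e_t,\xi\rangle+\theta_t$ under $P$ and $\langle e_t,\xi\rangle$ under $P'$. Here $\theta_t=\langle e_t,s\rangle$ is a linear combination of the first $t$ offset differences, so it is predictable. Bessel's inequality gives $\sum_t\theta_t^2\le\mu^2$.

Given the past, $\langle e_t,\xi\rangle$ is standard normal. Under $P$, the log-likelihood ratio is $\sum_t(\theta_t\langle e_t,\xi\rangle+\theta_t^2/2)$. By the exponential martingale bound, it exceeds $\mu^2/2+\mu\sqrt{2\lambda}$ with probability at most $e^{-\lambda}$. ∎

### A.2 The tree of possible addresses

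Fix $Z$ and $F\le r\le W/(64n)$. Put $x_v=q_v(Z)+W\langle\psi_v,\xi_0\rangle$. Define a tree of addresses $\mathcal T(Z,r)$ by starting at the empty address and extending each $v$ by every answer in $\operatorname{rd}([x_v-r,x_v+r])$. Call $v$ *split* if $x_v$ is within $r$ of $W\mathbb Z$. A split node has at most two possible answers, and every other node has one.

**Lemma 2.** *The tree has a split node with probability at most $4nr/W$. With probability at least $1-\zeta$, all of the following hold.*

1. *The tree has at most $N$ nodes.*
2. *At each node, the slow noise has magnitude at most $2W\sqrt{2\lambda}$, and the fast noise has magnitude at most $F$ for every clock value.*
3. *If $Z'$ differs from $Z$ in at most $(r-F)/2$ positions, a run on $Z'$ with this seed and any clock stays in the tree. Its answer at $v$ lies in $\operatorname{rd}([x_v-r,x_v+r])$.*

*Proof.* Explore the tree breadth first, stopping after $N$ nodes. Apply Gram–Schmidt to the vectors $\psi_v$ in this order. The resulting coordinates $g_v$ of $\xi_0$ are independent standard normals.

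By (1), the projection of $\psi_v$ onto the span of its predecessors has squared norm at most $2N/(2N)^2=1/(2N)$. Therefore $|\langle\psi_v,\xi_0\rangle|\le2\max_{v'}|g_{v'}|$, and $x_v$ is conditionally Gaussian with variance at least $W^2/2$.

A unimodal density $\varphi$ satisfies $\sum_{k\in\mathbb Z}\varphi(x+kW)\le1/W+\max\varphi$. Each node thus splits with conditional probability at most $4r/W\le1/(16n)$. If none of the first $n$ nodes splits, they form the entire tree. This proves the first assertion.

The tree has at most $n$ levels. If $N$ nodes are explored, they form a subtree with at least $N/n$ leaves, so at least $N/n-1\ge\lambda$ of them split. This has probability at most

$$\binom N\lambda(16n)^{-\lambda}\le(e/8)^\lambda\le e^{-\lambda}.$$

Some $|g_v|$ exceeds $\sqrt{2\lambda}$ with probability at most $2Ne^{-\lambda}$. The fast noise is independent of the tree and has variance $\ell\tau^2$. It exceeds $F$ in magnitude at some explored node and clock with probability at most $2NBe^{-\lambda}$. These three probabilities sum to at most $\zeta$, which proves items 1 and 2.

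Item 3 follows by induction along the run, since one replacement moves each sum by at most $2$. ∎

### A.3 Expectations under privacy

**Lemma 3.** *Suppose $P(E)\le e^\varepsilon P'(E)+\delta$ for all $E$, and likewise with $P,P'$ exchanged. If $|T|\le t$, then*

$$\mathbb ET\le\mathbb E'T+2\varepsilon\,\mathbb E'|T|+2\delta t.$$

*Proof.* Integrating tail probabilities gives $\mathbb ET_+\le e^\varepsilon\mathbb E'T_++\delta t$ and $\mathbb ET_-\ge e^{-\varepsilon}\mathbb E'T_--\delta t$. Subtract and use $|e^{\pm\varepsilon}-1|\le2\varepsilon$. ∎

## B PROOF OF THEOREM 1

**Exactness.** The state is a deterministic function of the users, seed and clock. Algorithm 2 returns this function at $Z'$ and the updated seed and clock. This is immediate after a rerun. Otherwise, induction over the queries shows that a run on $Z'$ follows the stored addresses and policies. The updated clock is uniform, and the updated seed is standard Gaussian and independent of it. The whole state therefore has the law of a fresh run.

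**Accuracy.** Apply Lemma 2 with $r=F$. Rounding adds error at most $W$, and clipping cannot increase the error because $|q_v|\le K$. For the order of $\alpha$, note that $F=\widetilde{\mathcal O}(\sqrt n/\varepsilon)$, $B=\mathcal O(\Gamma)$ and $\sqrt{m/B}/\varepsilon\le\Gamma$.

**Retraining.** Before any request, the seed and clock have their initial law. The clock wraps with probability $1/B\le\rho/4$. Otherwise apply Lemma 2 with $r=F+2$. If its three items hold and no node splits, the old and new answers coincide. Hence

$$\Pr(\text{retrain})\le\rho/4+\zeta+4n(F+2)/W\le\rho.$$

**Privacy.** Fix the initial clock. The versions sharing a seed form a *window*, and there are at most $m/B+2$ windows.

Consider an observer who sees the values in (2) before rounding, but halts just before any window uses its $(N+1)$-st distinct address. Apply Lemma 2 with $r=2B+F$ to the first user sequence of each window. It shows that the observer halts with probability at most $(m+2)\zeta$.

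Two neighboring scenarios differ in one record, which is present during an interval $\mathcal J$ of versions. Their sums at address $v$ and version $t$ therefore differ by $\Delta_v\mathbf 1\{t\in\mathcal J\}$, where $|\Delta_v|\le2$.

We verify the hypothesis of Lemma 1, with $\xi$ the concatenation of all seeds. Fix an observation sequence and a window. Its addresses have Gram matrix at least $I/2$, so some vector $s$ with $\|s\|_2^2\le8N$ satisfies $\langle\psi_v,s\rangle=\Delta_v$ at all of them. There are three cases.

- If the window is disjoint from $\mathcal J$, no shift is needed.
- If it is contained in $\mathcal J$, shift its $\xi_0$ by $s/W$.
- Otherwise, the clock values of its versions in $\mathcal J$ form a disjoint union of at most $2\ell$ dyadic intervals. Shift each corresponding $\xi_I$ by $s/\tau$. At most two windows are of this kind.

These shifts reproduce every difference between the scenarios. Their total squared norm is at most

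$$\frac{8N(m/B+2)}{W^2}+\frac{32N\ell}{\tau^2}\le\frac{\varepsilon^2}{4\lambda}=:\mu^2,$$

and $\mu^2/2+\mu\sqrt{2\lambda}\le\varepsilon$. Unless the observer halts, its observations determine every published policy. Lemma 1 thus gives history privacy with additive error at most $e^{-\lambda}+(m+2)\zeta\le\delta$. ∎

## C PROOF OF THEOREM 2

We compare the matrices with their noiseless counterparts, establish confidence bounds, and then sum the bonuses. Rewards remain divided by $H$ until the last step. The filtration reveals the seed and clock at time zero.

### C.1 Matrix comparison

Let $\bar\Lambda_{j,h}=I+\sum_{j'<j}G_{j',h}$. With accurate answers, $\widehat A$ has operator-norm error at most $d\alpha/\gamma\le1/(4M)$. Thus

$$\Lambda_{j,h}+G_{j,h}\preceq\Lambda_{j+1,h}\preceq\big(1+\tfrac1{2M}\big)\Lambda_{j,h}+G_{j,h},$$

and induction gives

$$\bar\Lambda_{j,h}\preceq\Lambda_{j,h}\preceq2\bar\Lambda_{j,h}\preceq(2+2KH)I.\tag{3}$$

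Since $\alpha\le\gamma/H$, a completed epoch has $\sum_{i,h}\omega_h^i(u_h^i)^2\ge1$. The inequality $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$ shows that such an epoch at least doubles $\prod_h\det\Lambda_{j,h}$. By (3), at most $M-1$ epochs are completed.

We next bound the overshoot of the stopping rule. Given the start of an epoch, the contributions that later users would make to its stopping query are i.i.d. in $[0,1]$, with some mean $\nu$. For a check after $t$ episodes, let $C_1$ sum the first $t$ contributions and $C_2$ the next $t$, or as many as remain. Convexity gives

$$\mathbb Ee^{C_2/2-2C_1}\le\exp\big(t\nu(e^{1/2}+e^{-2}-2)\big)\le1.$$

So $C_2\le4C_1+\gamma/H$ at all checks, except with probability $ML_Ke^{-D}\le1/(KH)$.

With accurate answers, the last check that does not end an epoch has $C_1\le3\gamma/H$. The whole epoch then has $\sum_{i,h}\omega_h^i(u_h^i)^2\le16$. An epoch of one episode satisfies this bound too. Since always $\omega u^2\le1$, accounting for the failure events gives

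$$T:=\mathbb E\sum_{k,h}\omega_h^k(u_h^k)^2\le16M+2.\tag{4}$$

### C.2 Regression confidence

Fix an epoch and stage, and omit their indices. Summing over earlier episodes, put

$$S(f)=\sum_i\omega^i\phi^i\big(f(s_{h+1}^i)-Pf(s_h^i,a_h^i)\big),\qquad v(f)=\max_i\omega^i\,\mathbb Vf(s_h^i,a_h^i).$$

In Section 4.1 we have $g(w)-w=\bar\Lambda(w_f-w)+S(f)-w_f$. Accurate answers give $\|\widehat g-g\|_{\Lambda^{-1}}\le2d\alpha/\gamma\le1$. Projection cannot increase the distance to $w_f$, so (3) gives

$$\|w_{\rm new}-w_f\|_\Lambda\le\tfrac12\|w-w_f\|_\Lambda+\|S(f)\|_{\Lambda^{-1}}+\sqrt d+1.$$

After $L_K$ iterations,

$$|\widehat Pf-Pf|\le\big(2\|S(f)\|_{\Lambda^{-1}}+5\sqrt d\big)u.\tag{5}$$

We use Freedman's inequality in the following form. If martingale differences satisfy $\eta_i\le1/t$, then with probability at least $1-e^{-x}$, every prefix satisfies $\sum\eta_i\le t\sum\mathbb E[\eta_i^2\mid\text{past}]+x/t$.

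Take a net of the Euclidean unit ball with mesh $1/(2\sqrt{2+2KH})$ and size at most $(6\sqrt{2+2KH})^d$. Fix a net point $z$ and a function $f$ with values in $[0,1]$. Apply the inequality to the summands of $\langle z,S(f)\rangle$, keeping a summand only if $z$ has norm at most $2$ in its epoch's matrix. This condition is predictable and bounds the summand by $2/\gamma$.

Under (3), some net point has $\|z\|_\Lambda\le2$ and $\langle z,S(f)\rangle\ge\frac12\|S(f)\|_{\Lambda^{-1}}$. For that point all summands are kept, because the matrices increase, and their total conditional variance is at most $4v(f)$. Therefore, for fixed $t\le\gamma/2$,

$$\|S(f)\|_{\Lambda^{-1}}\le8t\,v(f)+2x/t.$$

Each regression target is determined by an address, so the targets belong to a fixed family $\mathcal F$ of at most $2^{\bar n}$ functions. We use the last bound three times.

| Function | $t$ | $x$ | Condition | Bound |
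|---|---|---|---|---|
| $f\in\mathcal F$ | $\sqrt{D/H}$ | $D$ | $v\le H$ (always true) | $10\sqrt{DH}$ |
| $V^\star_{h+1}$ | $\sqrt\iota$ | $\iota$ | $v\le1$ | $10\sqrt\iota$ |
| $[f-V^\star_{h+1}]_+$, $f\in\mathcal F$ | $D$ | $D$ | $v\le1/D$ | $10$ |

The union bound over stages, functions and net points has total failure probability at most $1/(KH)$.

**Lemma 4.** *With probability at least $1-2/(KH)$, the epoch limit is not exhausted and the following hold for all $j,h$.*

1. $\min\{1,P_hY_{j,h+1}+2\bar\beta u_{j,h}\}\le X_{j,h}\le P_hY_{j,h+1}+4\bar\beta u_{j,h}$.
2. $|\widehat PV_{j,h+1}-P_hV_{j,h+1}|\le\beta u_{j,h}$.
3. $Q_{j,h}\ge Q_h^\star$ *and* $V_{j,h}-V_h^{\pi_j}\le Y_{j,h}$.
4. $\max\{\mathbb V_hV_{h+1}^\star,\ D\,P_hY_{j,h+1}\}\le\sigma_{j,h}^2\le1/H+\mathbb V_hV_{h+1}^\star+2DX_{j,h}$.

*Proof.* Assume that the answers are accurate and the concentration bounds hold. By (5) and the first row of the table, every regression has error at most $\bar\beta u$. This gives item 1. For the rest, induct forward over epochs and backward over stages.

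For each earlier epoch $j'$, monotonicity and item 3 give

$$0\le V_{j,h+1}-V_{h+1}^\star\le V_{j',h+1}-V_{h+1}^{\pi_{j'}}\le Y_{j',h+1}.$$

Item 4 for those epochs yields $v(V_{h+1}^\star)\le1$ and $v(V_{j,h+1}-V_{h+1}^\star)\le1/D$. Since $S$ is linear, the last two rows and (5) prove item 2.

Item 2 and optimism at stage $h+1$ imply $Q_{j,h}\ge Q_h^\star$. At the greedy action we also obtain

$$V_{j,h}-V_h^{\pi_j}\le\min\{1,P_hY_{j,h+1}+2\beta u_{j,h}\}\le X_{j,h}.$$

This proves item 3.

The bracket in the definition of $\sigma_{j,h}^2$ is within $\min\{1,3\bar\beta u_{j,h}\}\le X_{j,h}$ of $\mathbb V_hV_{j,h+1}$. Moreover,

$$|\mathbb V_hV_{j,h+1}-\mathbb V_hV_{h+1}^\star|\le2P_h(V_{j,h+1}-V_{h+1}^\star)\le2X_{j,h}.$$

Since $D\ge3$ and $P_hY_{j,h+1}\le X_{j,h}$, item 4 follows. ∎

### C.3 Regret bound and cost

The total variance of $V^\star$ is bounded under every policy. Indeed, $V_h^\star(s_h)\ge P_hV_{h+1}^\star(s_h,a_h)\ge0$, so shifting the index of the squared terms gives

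$$\begin{aligned}
\mathbb E_\pi\sum_h\mathbb V_hV_{h+1}^\star&\le\mathbb E_\pi\sum_h\big[V_h^\star(s_h)^2-(P_hV_{h+1}^\star)^2\big]\\
&\le2\,\mathbb E_\pi\sum_h\big[V_h^\star(s_h)-V_{h+1}^\star(s_{h+1})\big]\le2.
\end{aligned}$$

Let $\mathcal E_k$ be the event that episode $k$ belongs to an epoch satisfying Lemma 4. It is determined before that episode. Define

$$U=\sum_{k,h}\mathbb E[\mathbf 1_{\mathcal E_k}u_h^k],\qquad\Sigma=\sum_{k,h}\mathbb E[\mathbf 1_{\mathcal E_k}(\sigma_h^k)^2].$$

Unrolling item 1 gives $\mathbb E_{\pi_j}X_{j,h}\le4\bar\beta\,\mathbb E_{\pi_j}\sum_{h'}u_{j,h'}$. Item 4 then gives $\Sigma\le3K+8DH\bar\beta U$.

By the definition of the weights, $u\le\sigma\sqrt{\omega u^2}+\gamma\omega u^2$. Cauchy–Schwarz yields $U\le\sqrt{\Sigma T}+\gamma T$. Substituting the bound on $\Sigma$ and solving,

$$U\le2\sqrt{3KT}+8DH\bar\beta T+2\gamma T.$$

Items 2 and 3 bound the scaled regret of $\pi_j$ by $2\beta\,\mathbb E_{\pi_j}\sum_hu_{j,h}$. Restoring the factor $H$ and using (4),

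$$\mathbb E\,\mathrm{Regret}(K)\le2H\beta U+2=\widetilde{\mathcal O}\big(dH^{3/2}\sqrt K+d^6H^{13/2}+d^{7/2}H^3\alpha\big).$$

Since $n=\widetilde{\mathcal O}(d^3H^2)$, Theorem 1 gives $\alpha=\widetilde{\mathcal O}(d^{9/2}H^3\Gamma)$, which proves the regret bound.

A request without retraining evaluates $n$ queries on two trajectories and recomputes $n$ noise values. This costs $\widetilde{\mathcal O}(\mathrm{poly}(d,H,|\mathcal A|))$, and a rerun costs at most a further factor $K$. A new seed costs $\mathcal O(Bp^2)$ and is needed with probability $1/B$. ∎

## D PROOF OF THEOREM 3

### D.1 The hard instances

We may assume $0<R\le K/8$. States and actions are $\{0,1\}$, the initial state is $0$, and the reward equals the current state. An episode consists of $J$ blocks of $b$ stages, followed by a decision stage. All later transitions lead to state $0$. This requires $H\ge Jb+2$.

Each stage $h$ of block $j$ has a key bit $\kappa_h$. Independently at each such stage, a user is *flagged* with probability $\Delta_j=2^{-j}/(2b)$. A flagged user moves to state $\mathbf 1\{a=\kappa_h\}$, and an unflagged user moves according to a fair coin. Missing a key bit therefore costs regret $\Delta_j$.

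For every action prefix $\mathbf a\in\{0,1\}^{Jb}$, user $i$ has an independent bit $x_i(\mathbf a)\sim\mathrm{Bernoulli}(\frac12+\theta)$. At the decision stage, action $1$ leads to state $x_i(\mathbf a)$ and action $0$ leads to $1-x_i(\mathbf a)$. The users are i.i.d., and their branches follow a two-state MDP.

Let $\mathbf a_i$ be the prefix played in episode $i$ and $a_i$ the decision. Put $f=K^{-1}\sum_i(2a_i-1)$. The decision stage contributes regret $|\theta|K(1-\operatorname{sign}(\theta)\mathbb E_\theta f)$. With $\theta_0=2R/K\le1/4$, every key therefore satisfies

$$\mathbb E_{\theta_0}f-\mathbb E_{-\theta_0}f\ge1.\tag{6}$$

Define the score $\chi_i(\mathbf a)=(x_i(\mathbf a)-\frac12-\theta)/(\frac14-\theta^2)$. For $|\theta|\le1/4$, it is centered, has magnitude at most $4$, and has variance at most $6$. Differentiating the likelihood of the observed bits gives $\partial_\theta\mathbb E_\theta f=\mathbb E_\theta[f\sum_i\chi_i(\mathbf a_i)]$. If $\theta$ is uniform on $[-\theta_0,\theta_0]$ and the key is uniform, integrating and using (6) gives

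$$\mathbb E\Big[f\sum_i\chi_i(\mathbf a_i)\Big]\ge\frac K{4R}.\tag{7}$$

The observed scores are martingale differences, so the left side is at most $\sqrt{6K}$. Hence $R\ge\sqrt K/10$.

### D.2 Proof of part 1

Take $J=0$. A user is then one bit, and $f$ is a function of the policies.

Let $Z,Z'$ differ only at position $k$. The scenario that starts at $Z$ and requests $(k,z_k')$ is a neighbor of the scenario that starts at $Z'$ and makes the same request. In the second scenario the request is trivial.

Put $T=f(\Pi^0)-f(\Pi^1)$. In the second scenario, exactness gives $\mathbb E'T=0$, and the hypothesis gives $\mathbb E'|T|\le2\rho$. Exactness in the first scenario and Lemma 3 now give

$$\mathbb Ef(\mathsf A(Z))-\mathbb Ef(\mathsf A(Z'))=\mathbb ET\le4(\rho\varepsilon+\delta).$$

The user sequences under $\pm\theta_0$ can be coupled to differ in $2\theta_0K=4R$ positions on average. Changing them one at a time and using (6), we get $1\le16R(\rho\varepsilon+\delta)$. Together with $R\ge\sqrt K/10$ and $\delta\le K^{-2}$, this proves part 1.

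### D.3 Proof of part 2

Lowering $m$ to $K^2$ does not change the claim, so assume $m\le K^2$. Take $J=\lfloor\log_2K\rfloor$ and $b=\lceil2\log_2K\rceil$. We may also assume $R^3\le K^2/(1536b)$, since otherwise the claim holds. The key and $\theta$ are random as in (7).

**Step 1: find the scale the learner relies on.** The *level* of an episode is the first block in which it misses a key bit, or $J+1$ if it misses none. Let $N_j$ count the episodes of level $j$. The regret bound gives

$$\mathbb EN_j\le2^{j+1}bR\qquad(1\le j\le J+1).\tag{8}$$

For $j=J+1$ this holds because the right side exceeds $K$. Put

$$I_j=\mathbb E\Big[f\sum_i\mathbf 1\{\text{level}(i)=j\}\chi_i(\mathbf a_i)\Big].$$

An episode's level is known before its score is observed. Thus $I_1\le\sqrt{6\,\mathbb EN_1}\le\sqrt{24bR}\le K/(8R)$. By (7), some $j\in\{1,\dots,J\}$ satisfies

$$I_{j+1}\ge K/(8RJ).\tag{9}$$

**Step 2: keep changing the key of block $j$.** Put $L=\lceil2^jm/(3K\ln K)\rceil\le2^b$. Form $L$ keys by adding, modulo two, $L$ distinct fixed strings to the key of block $j$. Keep all flags, coins and bits $x_i$ unchanged. Each resulting instance has the same law as the original one.

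Let $\mathcal B$ be the set of users flagged somewhere in block $j$. Only their trees depend on this part of the key, so $(L-1)|\mathcal B|$ requests pass through all $L$ instances. By exactness, the policies published at each instance have the law of a fresh run on it.

We have $\mathbb E|\mathcal B|\le2^{-j-1}K$ and $\mathbb Ee^{|\mathcal B|}\le e^{2\mathbb E|\mathcal B|}$. With probability at least $1-K^{-2}$, therefore,

$$|\mathcal B|\le2^{-j}K+2\ln K\le3\cdot2^{-j}K\ln K,$$

and the scenario has at most $m$ requests. The same holds conditionally on $i\notin\mathcal B$.

**Step 3: trace a user who stays.** Let $\mathbb E_i$ denote expectation given $i\notin\mathcal B$. This conditioning only turns user $i$'s transitions in block $j$ into fair coins. For any function $G$ of one run's observations, key and $\theta$, we thus have $\mathbb EG=\mathbb E_i[w_iG]$, where

$$w_i=\prod_{h\text{ in block }j}2P_h(s_{h+1}^i\mid s_h^i,a_h^i)\le(1+\Delta_j)^b\le2.$$

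Using a superscript $l$ for the $l$-th instance, define

$$T_i=\sum_{l=1}^Lf^l\,w_i^l\,\mathbf 1\{\text{level}^l(i)=j+1\}\,\chi_i(\mathbf a_i^l).$$

Then $|T_i|\le8L$ and $\sum_i\mathbb E_iT_i=LI_{j+1}$. The coefficients and prefixes in this sum depend only on the published policies, keys, flags and coins.

Now run the scenario with user $i$'s table $x_i(\cdot)$ replaced by an independent copy given $\theta$. This is a neighboring scenario, because user $i$ is never replaced. Let $T_i'$ be the statistic computed from its policies, still using the original scores $\chi_i$.

Given $\theta$, those scores are independent of all coefficients and prefixes, so $\mathbb E_iT_i'=0$. A prefix of level $j+1$ contains the current key of block $j$. The prefixes that contribute for different $l$ are therefore distinct, and their scores are conditionally independent. Using $(w_i^l)^2\le2w_i^l$, we obtain

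$$\mathbb E_i(T_i')^2\le12L\Pr(\text{level}(i)=j+1).$$

**Step 4: apply privacy.** Condition on all the data, including both tables. Apply Lemma 3 when there are at most $m$ requests, and use $|T_i-T_i'|\le16L$ otherwise. Average, sum over $i$, and apply Cauchy–Schwarz:

$$LI_{j+1}\le2\varepsilon\sqrt{12LK\,\mathbb EN_{j+1}}+32L/K.$$

For large $K$, the last term is at most $LK/(16RJ)$. By (8) and the choice of $L$, we have $\mathbb EN_{j+1}/L\le12bRK\ln K/m$. The scale $2^j$ has cancelled. Together with (9), this gives

$$\frac K{16RJ}\le24\,\varepsilon K\sqrt{\frac{bR\ln K}m}.$$

Hence $R^3\ge m/(384^2\varepsilon^2J^2b\ln K)$. Since $J$ and $b$ are $\mathcal O(\log K)$, part 2 follows. ∎
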